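# FORWARD-BACKWARD ALGORITHMS WITH NON-SUMMABLE ERRORS: A SQUARE-ROOT THRESHOLD IN FINITE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the inertial forward-backward algorithm of Attouch, Peypouquet and Redont, together with the classical one, when the equations defining each step carry additive errors. The objective is a convex function on $\mathbb R^d$ with a minimizer. It is split into a closed convex term and a possibly nonconvex term with Lipschitz gradient. Under the usual step size bounds, the iterates converge to a minimizer whenever the net errors over any $n$ disjoint time windows have total norm $O(n^\kappa)$, for some $\kappa<1/2$. Summability is the case $\kappa=0$. No randomness, rate of decay or Łojasiewicz inequality is assumed. The statement fails for $\kappa=1/2$ in the plane, and for the classical algorithm in $\ell^2$ it fails for every $\kappa>0$. We apply the result to proximal gradient methods with deterministic or strongly dependent sampling.

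**Key words:** Inertial forward-backward algorithm, Non-summable errors, Modulus of variation, Stochastic approximation

**MSC2020:** 90C25, 65K05, 62L20, 52A41

## Introduction

Forward-backward methods are seldom run exactly, since gradients are sampled, truncated or rounded. Since Rockafellar's work on the proximal point algorithm [13], the standard deterministic hypothesis on absolute errors has been that their norms are summable; see [7] for the forward-backward case. This hypothesis ignores cancellation. We determine, up to a logarithmic factor, how much cancellation can replace it in finite dimension.

Consider a convex function $\Theta=\Phi+\Psi$ on $\mathbb R^d$, where $\Phi$ is proper, lower semicontinuous and convex, and $\nabla\Psi$ is $L$-Lipschitz. The function $\Psi$ need not be convex. Write $\mathcal S=\operatorname{Argmin}\Theta$. With errors $e_k$, the classical algorithm is

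$$u_{k+1}=\operatorname{prox}_{\lambda\Phi}\big(u_k-\lambda\nabla\Psi(u_k)+e_k\big),\qquad 0<\lambda<2/L. \tag{FB}$$

By discretizing the system with Hessian-driven damping of [1], Attouch, Peypouquet and Redont [2] obtained an inertial algorithm. With errors $r_k,r'_k$, it reads

$$\begin{cases} r_k\in \dfrac{u_{k+1}-u_k}{\lambda}+\partial\Phi(u_{k+1})+au_k-by_k,\\[2mm] r'_{k+1}=\dfrac{y_{k+1}-y_k}{\lambda}+\nabla\Psi(u_{k+1})-au_{k+1}+by_{k+1},\end{cases} \tag{IFB}$$

where $a,b>0$ and $0<\lambda<\min\{1/a,\ 2(a+b)/(bL)\}$. They proved that the exact iterates converge when $\mathcal S\neq\emptyset$ [2, Corollary 9].

We show that both algorithms still converge if each error sequence satisfies, for some $K$ and some $\kappa<1/2$,

$$\sum_{i=1}^n\Big\|\sum_{k\in I_i}e_k\Big\|\le K n^\kappa\quad\text{for all } n \text{ and all disjoint intervals } I_1,\dots,I_n. \tag{1}$$

The increments $u_{k+1}-u_k$ then satisfy (1) with the same exponent. Condition (1) does not refer to the lengths or positions of the windows. The errors may therefore decay arbitrarily slowly, and they may be chosen with full knowledge of the problem.

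The difficulty is that a nonlinear iteration can convert oscillation into drift along $\mathcal S$. We show that this happens for $\kappa=1/2$. For every $\kappa>0$ it also happens with a gradient method that alternates between two metrics. The damping in (IFB) is itself a variable metric, but it derives from a Hessian. This yields the Liapunov sequence of [2], which we use at all points of low enough value, and not only at minimizers.

Earlier ways of avoiding summability need other information. Relative error criteria [14] tie the error to the current step. The Robbins–Siegmund theorem [12] uses conditional expectations. The pathwise method of Kushner and Clark [10] gives convergence to a set of equilibria, which does not identify a limit when $\mathcal S$ is a continuum. Tadić [16] obtains a single limit from a Łojasiewicz inequality and a decay rate for the noise, but convex functions can fail even the Kurdyka–Łojasiewicz inequality [5].

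Our proof builds on two classical ideas. The first is the mean width argument of Manselli and Pucci [11], which bounds the length of steepest descent curves. It was extended to self-contracted curves in [8], with a version for arbitrary norms in [15] and applications to exact algorithms in [4]. Our sequences are not self-contracted and may have infinite length. We instead bound their length when they are observed at finitely many times. The second idea is Young's estimate for Riemann–Stieltjes sums [17], which controls what happens between those times.

Section 1 states the hypotheses. Section 2 proves the main result, Theorem 1. Section 3 contains the counterexamples, and Section 4 treats variable steps, state-dependent errors and sampling.

## 1. Standing hypotheses

Both algorithms fit one recurrence. For $k\ge1$, let $g_k\in\partial\Phi(u_k)$ be the subgradient produced by the backward step, and set

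$$\xi_k=u_k-u_{k-1},\qquad \theta_k=g_k+\nabla\Psi(u_k).$$

The vector $\theta_k$ is a Fréchet subgradient of the convex function $\Theta$, so $\theta_k\in\partial\Theta(u_k)$. The recurrence is

$$\xi_{k+1}+\lambda(g_{k+1}-g_k)=\beta\xi_k-\sigma\theta_k+e_k,\qquad \sigma=\tau\lambda,\quad k\ge1. \tag{2}$$

Algorithm (FB) is the case $\beta=0$, $\tau=1$. For (IFB), put $m_k=by_k-au_k$. Its two equations become

$$m_k=\xi_{k+1}/\lambda+g_{k+1}-r_k,\qquad (1+\lambda b)m_k=m_{k-1}-a\xi_k-\lambda b\big(\nabla\Psi(u_k)-r'_k\big).$$

Eliminating $m_k$ gives (2) with

$$\tau=\frac{\lambda b}{1+\lambda b},\qquad \beta=\frac{1-\lambda a}{1+\lambda b},\qquad e_k=\lambda\big(r_k-(1-\tau)r_{k-1}+\tau r'_k\big). \tag{3}$$

We measure oscillation by Chanturia's *modulus of variation* [6]. For a finite or infinite sequence $x=(x_k)$, it is

$$V_n(x)=\sup\Big\{\sum_{i=1}^n\|x_{t_i}-x_{s_i}\| : s_1\le t_1\le s_2\le\dots\le s_n\le t_n\Big\}.$$

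Intervals $[s_i,t_i]$ arranged in this way are called *nonoverlapping*. Each $V_n$ is a seminorm, and $V_n(x)$ is nondecreasing in $n$. If $V_n(x)=o(n)$, then $x$ is a Cauchy sequence.

For an error sequence $e$, let $\hat e_k=\sum_{j<k}e_j$ and

$$W_n(e)=\sqrt n\sum_{j\ge n}j^{-3/2}\,V_j(\hat e).$$

We call $e$ *balanced* if $W_1(e)<\infty$. In that case $W_n(e)/\sqrt n$ decreases to $0$, and

$$2V_n(\hat e)\le W_n(e),\qquad W_1(e)\le 3W_n(e). \tag{4}$$

**Hypothesis H:**

- $\mathbf H_\Phi$: $\Phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
- $\mathbf H_\Psi$: $\Psi:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, with $L>0$.
- $\mathbf H_\Theta$: $\Theta$ is convex and $\inf\Theta>-\infty$.
- $\mathbf H_\lambda$: $\lambda>0$, $0\le\beta<1$, $0<\tau\le1$ and $\sigma L<2(1-\beta)$.
- $\mathbf H_e$: the sequence $e$ is balanced.

The step size bounds stated for (FB) and (IFB) imply $\mathbf H_\lambda$. By (3), $\mathbf H_e$ holds for (IFB) when $r$ and $r'$ are balanced.

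Condition (1) with $0\le\kappa<1/2$ gives $W_n(e)\le C_\kappa Kn^\kappa$. By Hölder's inequality, it holds whenever $\hat e$ has finite $p$-variation for some $p<2$. For example, one may take for $e$ the increments of $t_k^{-2/3}\sin t_k$, where $t_k\ge1$ is any nondecreasing sequence.

## 2. Asymptotic analysis of the perturbed algorithm

**Theorem 1.** *Let Hypothesis* **H** *hold and let $(u_k)$ satisfy (2). Then $\Theta(u_k)\to\inf\Theta$. If $\mathcal S=\emptyset$, then $\|u_k\|\to\infty$. If $\mathcal S\ne\emptyset$, then $u=(u_k)_{k\ge1}$ converges to a point of $\mathcal S$, and for every $n\ge1$,*

$$V_n(u)\le C\big(\operatorname{dist}(u_1,\mathcal S)+\|\xi_1\|+\|\theta_1\|+W_n(e)\big). \tag{5}$$

*The constant $C$ depends only on $d,L,\lambda,\beta,\tau$.*

We first derive from (2) a Fejér-type inequality relative to every sublevel set of a convex energy. A geometric lemma then bounds the oscillation of the iterates in terms of their correlation with the errors. Young's argument bounds this correlation in terms of the oscillation. The second bound is sublinear, so the two together give (5).

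### 2.1. Energy dissipation

In this subsection and the next, $c$ and $C$ are positive constants depending only on $L,\lambda,\beta,\tau$.

**Proposition 2.** *There are $c_1,c_2>0$ such that, with*

$$z_k=\big(c_1\|\xi_k\|^2+c_2\|\theta_k\|^2\big)^{1/2},\qquad x_k=(u_k,z_k),\qquad f(u,z)=\sigma\Theta(u)+z^2,$$

*we have, for all $k\ge 1$,*

$$f(x_{k+1})-f(x_k)\le-c\,(z_k^2+z_{k+1}^2)+C\|e_k\|^2. \tag{6}$$

*Proof.* Write (2) as

$$\xi_{k+1}+\lambda(1-\tau)(g_{k+1}-g_k)+\sigma\big(g_{k+1}+\nabla\Psi(u_k)\big)=\beta\xi_k+e_k,$$

and take the scalar product with $\xi_{k+1}$. As in [2, Proposition 2], use the monotonicity of $\partial\Phi$, the subgradient inequality and the descent lemma. With $c_0=1-\beta-\sigma L/2>0$, this gives

$$\sigma\big(\Theta(u_{k+1})-\Theta(u_k)\big)+\frac\beta2\big(\|\xi_{k+1}\|^2-\|\xi_k\|^2\big)+\frac{c_0}2\|\xi_{k+1}\|^2\le\frac{\|e_k\|^2}{2c_0}.$$

Recurrence (2) also gives

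$$\theta_{k+1}=(1-\tau)\theta_k+\nabla\Psi(u_{k+1})-\nabla\Psi(u_k)+(\beta\xi_k-\xi_{k+1}+e_k)/\lambda.$$

By convexity of the squared norm, there is $C_1>0$ such that

$$\|\theta_{k+1}\|^2\le(1-\tau)\|\theta_k\|^2+C_1\big(\|\xi_{k+1}\|^2+\|\xi_k\|^2+\|e_k\|^2\big). \tag{7}$$

Choose $c_1=\beta/2+c_0/4$ and $c_2=c_0/(8C_1)$. Then

$$f(x_{k+1})-f(x_k)\le-\frac{c_0}8\big(\|\xi_{k+1}\|^2+\|\xi_k\|^2\big)-c_2\tau\|\theta_k\|^2+C\|e_k\|^2.$$

A second use of (7) yields (6). ∎

### 2.2. A Liapunov inequality at every level

Let $(x_k)$ and $(e_k)$ be sequences in a Euclidean space, let $f$ be convex, and let $A\ge1$. We say that $(x_k)$ has *property* (F) if

$$\|x_t-q\|^2\le A\Big(\|x_s-q\|^2+\Big|\sum_{k=s}^{t-1}\langle e_k,x_k-q\rangle\Big|+\sum_{k=s}^{t-1}\|e_k\|^2\Big) \tag{F}$$

whenever $s<t$ and $f(q)\le\min_{s<k\le t}f(x_k)$. This property passes to every subinterval of indices.

**Proposition 3.** *The sequence $(x_k)$ of Proposition 2 has property* (F) *in $\mathbb R^{d+1}$, with errors $(e_k,0)$ and a constant $A$ depending only on $L,\lambda,\beta,\tau$.*

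*Proof.* For $v\in\operatorname{dom}\Phi$, define

$$D_k=\Phi(v)-\Phi(u_k)-\langle g_k,v-u_k\rangle\ge0,$$

$$F_k=\frac{1-\beta}2\|u_k-v\|^2+\beta\langle\xi_k,u_k-v\rangle+\lambda D_k.$$

This is a version of the Liapunov sequence in [2, Section 2.2], written with a Bregman distance. The subgradient inequality gives

$$D_{k+1}-D_k\le\langle g_{k+1}-g_k,\ u_k-v+\xi_{k+1}\rangle.$$

Moreover, $\|g_{k+1}-g_k\|\le\|\theta_{k+1}\|+\|\theta_k\|+L\|\xi_{k+1}\|\le C(z_k+z_{k+1})$. Expanding the other terms and using (2), we obtain

$$\begin{aligned}F_{k+1}-F_k&\le\langle\xi_{k+1}-\beta\xi_k+\lambda(g_{k+1}-g_k),u_k-v\rangle+C(z_k^2+z_{k+1}^2)\\&\le\sigma\big(\Theta(v)-\Theta(u_k)\big)+\langle e_k,u_k-v\rangle+C(z_k^2+z_{k+1}^2).\end{aligned} \tag{8}$$

Now let $q=(v,\zeta)$ satisfy $f(q)\le f(x_k)$ for $s<k\le t$. Put

$$P=\|x_s-q\|^2+\sum_{k=s}^{t-1}\|e_k\|^2.$$

The subgradient $(\sigma\theta_s,2z_s)$ of $f$ at $x_s$ has norm at most $Cz_s$. Hence

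$$f(x_s)-f(x_t)\le f(x_s)-f(q)\le Cz_s\sqrt P.$$

Summing (6) and absorbing $z_s$, we get

$$\sum_{k=s}^t z_k^2\le CP. \tag{9}$$

For $s<k\le t$, the choice of $q$ gives $\sigma(\Theta(v)-\Theta(u_k))\le z_k^2$. Since $f(q)\le f(x_{s+1})\le f(x_s)+C\|e_s\|^2$, we also have $\Theta(v)-\Theta(u_s)\le CP$. It follows that

$$D_s\le\Theta(v)-\Theta(u_s)+\langle\theta_s,u_s-v\rangle+\frac L2\|u_s-v\|^2\le CP,$$

so $F_s\le CP$. Summing (8) and using (9) now gives

$$F_t\le CP+\sum_{k=s}^{t-1}\langle e_k,u_k-v\rangle.$$

Finally, $F_t\ge\frac{1-\beta}4\|u_t-v\|^2-Cz_t^2$ and $|z_t-\zeta|\le z_t+z_s+\sqrt P$. Together with (9), these inequalities prove (F). ∎

### 2.3. An inequality for increasing families of convex functions

The dependence on the dimension in (5) comes from the next lemma. The integral of the conjugate function plays the role of the mean width in [11].

**Lemma 4.** *For every $d\ge0$ and $\eta>0$ there is $C(d,\eta)\ge1$ with the following property. Let $\varphi_0\le\dots\le\varphi_m$ be convex $1$-Lipschitz functions on $\mathbb R^d$, and let $p_1,\dots,p_m\in\mathbb R^d$. Set $\Delta=\max_j(\varphi_m-\varphi_0)(p_j)$. Then*

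$$\sum_{j=1}^m(\varphi_j-\varphi_{j-1})(p_j)\le\eta\sum_{j=1}^{m-1}\|p_{j+1}-p_j\|+C(d,\eta)\,\Delta.$$

*Proof.* For $d=0$ the sum telescopes. Let $d\ge1$, assume the result in dimension $d-1$, and put

$$C'=C(d-1,\eta/2),\qquad \delta=\min\{1,\eta/(20C')\},\qquad G_j=(\varphi_j-\varphi_{j-1})(p_j).$$

Replacing each $\varphi_j$ by $\max\{\varphi_j,\varphi_m-\Delta\}$ changes no value at the points $p_i$. We may thus assume $\varphi_m-\varphi_0\le\Delta$ everywhere. The conjugates $\varphi_j^*$ then have a common domain $\Omega$, contained in the unit ball $\mathbb B$. The numbers

$$\pi_j=\int_\Omega(\varphi_{j-1}^*-\varphi_j^*)$$

are nonnegative, and $\sum_j\pi_j\le\operatorname{vol}(\mathbb B)\Delta$.

Call a set *thin* if it lies within distance $\delta$ of an affine hyperplane, and *thick* otherwise. In a thick set one can choose $d+1$ points successively, each at distance more than $\delta$ from the affine hull of its predecessors. They span a simplex of volume at least $\delta^d/d!$.

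We divide $\{1,\dots,m\}$ into consecutive blocks. The *length* of a block $J$ is $\ell(J)=\sum_{j\in J}\|p_{j+1}-p_j\|$, with $p_{m+1}=p_m$.

*Choice of a radius.* Suppose that the next block starts at $i$. If $G_i=0$, take the block $\{i\}$. Otherwise write $\varphi=\varphi_{i-1}$. Let $B_R$ be the closed ball of radius $R$ centered at $p_i$, and let $\Sigma_R$ be the set of all subgradients of $\varphi$ at points of $B_R$. The *exit index* for $R$ is the first $l\ge i$, if there is one, such that

$$\|p_l-p_i\|>R/4\qquad\text{or}\qquad\max_{B_R}(\varphi_l-\varphi)>\delta R.$$

Start with $R=G_i/(2\delta)$, whose exit index is $i$. Double $R$ until either $\Sigma_{2R}$ is thick or there is no exit index. This process stops, because the latter alternative holds for large $R$. Let $l$ be the exit index of the final $R$, with $l=m+1$ if there is none.

*The steps before the exit.* Put $D=\max_{B_R}(\varphi_{l-1}-\varphi)$, so that $D\le\min\{\delta R,\Delta\}$. Let $\ell$ be the length of $\{i,\dots,l-1\}$. We claim that

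$$\sum_{j=i}^{l-1}G_j\le\frac\eta2\ell+C'(D+6\delta\ell). \tag{10}$$

There is nothing to prove if $l=i$. Otherwise $R$ was doubled at least once, so $\Sigma_R$ is thin. Choose a unit vector $\nu$ and a number $c$ such that $|\langle\theta,\nu\rangle-c|\le\delta$ on $\Sigma_R$. Set $h_j=\varphi_j-c\langle\nu,\cdot\rangle$. For $i-1\le j<l$ and $p\in B_{R/2}$,

$$h_j(p\pm R\nu/2)-h_j(p)\le\delta R/2+\delta R.$$

By convexity, $h_j$ is $3\delta$-Lipschitz on every segment parallel to $\nu$ in $B_{R/2}$.

For $i\le j<l$, write $p_j=y_j+s_j\nu$ with $y_j\perp\nu$, and let $\ell_j=\sum_{i\le k<j}|s_{k+1}-s_k|$. Set $s_{i-1}=s_i$ and $\ell_{i-1}=0$. All the points $y_j+s_k\nu$ belong to $B_{R/2}$. On $\nu^\perp$, define

$$\psi_j(y)=\max_{i-1\le k\le j}\big\{h_k(y+s_k\nu)+3\delta\ell_k\big\},\qquad i-1\le j<l.$$

These functions are convex, $1$-Lipschitz and nondecreasing in $j$. The Lipschitz bound along $\nu$ gives

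$$\psi_{j-1}(y_j)\le h_{j-1}(p_j)+3\delta\ell_j,\qquad(\psi_{l-1}-\psi_{i-1})(y_j)\le D+6\delta\ell.$$

The first inequality implies $(\psi_j-\psi_{j-1})(y_j)\ge G_j$. The induction hypothesis now proves (10).

*Closing the block.* There are three cases.

**Case i):** $l=m+1$. Take $J=\{i,\dots,m\}$, the last block. By (10), $\sum_JG_j\le\eta\ell(J)+C'\Delta$.

**Case ii):** $l\le m$ and $\|p_l-p_i\|>R/4$. Take $J=\{i,\dots,l-1\}$, which is nonempty. Since $D\le\delta R\le4\delta\ell(J)$, inequality (10) gives $\sum_JG_j\le\eta\ell(J)$.

**Case iii):** $l\le m$ and $\|p_l-p_i\|\le R/4$. Take $J=\{i,\dots,l\}$. Let $p$ maximize $\varphi_l-\varphi$ on $B_R$, with value $D'>\delta R$. Both $D$ and $G_l$ are at most $D'$, so

$$\sum_JG_j\le\eta\ell(J)+(C'+1)D'.$$

To bound $D'$, consider the convex function $\chi(\theta)=\varphi_l^*(\theta)-\langle\theta,p\rangle+\varphi(p)$. It equals $-D'$ at any $\theta_0\in\partial\varphi_l(p)$. If $\theta\in\partial\varphi(p')$ with $p'\in B_{2R}$, then

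$$\chi(\theta)\le\langle\theta,p'-p\rangle+\varphi(p)-\varphi(p')\le6R\le6D'/\delta.$$

Since $\Sigma_{2R}$ is thick, this bound holds on a simplex $T$ of volume at least $\delta^d/d!$. With $t=\delta/14$, convexity gives $\chi\le-D'/2$ on $(1-t)\theta_0+tT$. By the Fenchel–Young inequality, $\varphi^*-\varphi_l^*\ge-\chi$ on $\Omega$. Therefore

$$\sum_J\pi_j\ge\frac{D'}2\Big(\frac\delta{14}\Big)^d\frac{\delta^d}{d!}.$$

Summing over the blocks and using $\sum_j\pi_j\le\operatorname{vol}(\mathbb B)\Delta$ completes the induction. ∎

### 2.4. Correlation with the errors

Let the $x_k$ be linear maps acting on the vectors $e_k$. This includes vectors acting by the scalar product. Define

$$Y[s,t]=\sum_{k=s}^{t-1}(x_k-x_s)e_k,\qquad \mu_n(x)=\sup_{j\ge n}\sqrt{n/j}\;V_j(x).$$

The next proof uses Young's method of deleting points [17].

**Lemma 5.** *For nonoverlapping intervals $I_1,\dots,I_n$,*

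$$\sum_{i=1}^n\|Y(I_i)\|\le\sum_{j\ge1}\frac{V_j(x)V_j(\hat e)}{j^2},\qquad\sum_{i=1}^n\|Y(I_i)\|^{1/2}\le2\sqrt{\mu_n(x)W_n(e)}. \tag{11}$$

*Proof.* To a subdivision $s=t_0<\dots<t_l=t$ associate the sum

$$\sum_{k<l}(x_{t_k}-x_s)(\hat e_{t_{k+1}}-\hat e_{t_k}).$$

The full subdivision gives $Y[s,t]$, and the one without interior points gives zero. Deleting an interior point $t_k$ changes the sum by at most

$$\|x_{t_k}-x_{t_{k-1}}\|\,\|\hat e_{t_{k+1}}-\hat e_{t_k}\|.$$

Suppose that the subdivisions of $I_1,\dots,I_n$ have $j$ interior points altogether. The first factors then sum to at most $V_j(x)$, and the second factors to at most $V_j(\hat e)$. By the Cauchy–Schwarz inequality, some point can be deleted at cost at most $V_j(x)V_j(\hat e)/j^2$. Deleting all the points in this way proves the first inequality.

For the second, stop when at most $n$ interior points remain. Let $c_i$ be the cost incurred in $I_i$. Let $a_i$ and $b_i$ be the sums of the first and second factors over its remaining points. Then $\|Y(I_i)\|\le a_ib_i+c_i$, whence

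$$\sum_i\|Y(I_i)\|^{1/2}\le\sqrt{V_n(x)V_n(\hat e)}+\Big(n\sum_{j>n}\frac{V_j(x)V_j(\hat e)}{j^2}\Big)^{1/2}.$$

Each term on the right is at most $\sqrt{\mu_n(x)W_n(e)}$. ∎

For a sequence of vectors $x$ and an interval $I$, set

$$\rho(I)=\max_{[s,t]\subset I}\Big\{\|\hat e_t-\hat e_s\|+|Y[s,t]|^{1/2}+\Big(\sum_{k=s}^{t-1}\|e_k\|^2\Big)^{1/2}\Big\}.$$

We have the identity

$$\sum_{k=s}^{t-1}\|e_k\|^2=\|\hat e_t-\hat e_s\|^2-2\sum_{k=s}^{t-1}\langle\hat e_k-\hat e_s,e_k\rangle,$$

and (4) gives $\mu_n(\hat e)\le W_n(e)/2$. Apply Lemma 5 to both $x$ and $\hat e$, on the subintervals attaining the maxima. For any $n$ nonoverlapping intervals, we obtain

$$\sum_{i=1}^n\rho(I_i)\le3W_n(e)+2\sqrt{\mu_n(x)W_n(e)}. \tag{12}$$

Taking $x=0$ and $n=1$ shows that balanced sequences are square-summable.

### 2.5. The oscillation estimate

**Proposition 6.** *Let $x_0,\dots,x_T\in\mathbb R^d$ have property* (F)*, and let $f(\bar q)\le\min_kf(x_k)$. There is $C$, depending only on $d$ and $A$, such that for all $n\ge1$,*

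$$V_n(x)\le\mu_n(x)\le C\big(\|x_0-\bar q\|+W_n(e)\big).$$

*Proof.* Write $\mu_n=\mu_n(x)$ and $W_n=W_n(e)$. Both are finite, since the sequences are finite. Let $D=\max_{s,t}\|x_t-x_s\|$. Fix a subdivision $0=t_0<\dots<t_m=T$, and put $I_j=[t_{j-1},t_j]$ and $\rho_j=\rho(I_j)$.

*Step 1.* Let $[s,t]\subset I_i\cup\dots\cup I_j$, and suppose that $f(q)\le f(x_k)$ for $s<k\le t$. With $B=3A$, we claim that

$$\max_{s\le k\le t}\|x_k-q\|\le B\big(\|x_s-q\|+\rho_i+\dots+\rho_j\big). \tag{13}$$

Call the maximum $M$, and set $r=\rho_i+\dots+\rho_j$. On a piece $[s',t']\subset I_l\cap[s,t]$,

$$\Big|\sum_{k=s'}^{t'-1}\langle e_k,x_k-q\rangle\Big|=\big|Y[s',t']+\langle\hat e_{t'}-\hat e_{s'},x_{s'}-q\rangle\big|\le\rho_l^2+\rho_lM.$$

Apply (F) between $s$ and an index attaining $M$, splitting the sums into such pieces. This gives $M^2\le A(\|x_s-q\|^2+rM+2r^2)$, which implies (13).

*Step 2.* We bound the length of the polygon with vertices $p_j=x_{t_j}$. Define

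$$K_j=\Big\{q:f(q)\le\min_{k\in I_j}f(x_k)\Big\},\qquad E_j=B(\rho_1+\dots+\rho_j),\qquad E_0=0.$$

Each $K_j$ is convex and contains some $x_k$ with $k\in I_j$. Applying (13) on $I_j$ to the points of $K_j$, we get

$$\|p_j-p_{j-1}\|\le(B+1)\operatorname{dist}(p_{j-1},K_j)+B\rho_j. \tag{14}$$

For $1\le i\le j$, let $s$ be the last index not exceeding $t_j$ with $x_s\in K_i$. Then $s\ge t_{i-1}$, and $f(x_s)\le f(x_k)$ for $s<k\le t_j$. Inequality (13) with $q=x_s$ gives

$$\operatorname{dist}(p_j,K_i)\le E_j-E_{i-1}. \tag{15}$$

Set $\varphi_0=0$ and

$$\varphi_j(p)=\max\Big\{E_j,\ \max_{1\le i\le j}\big(\operatorname{dist}(p,K_i)+E_{i-1}\big)\Big\}.$$

These functions are convex, $1$-Lipschitz and nondecreasing in $j$. By (15), $\varphi_j(p_j)=E_j$. Consequently,

$$(\varphi_j-\varphi_{j-1})(p_{j-1})\ge\operatorname{dist}(p_{j-1},K_j),\qquad(\varphi_m-\varphi_0)(p_{j-1})\le D+E_m.$$

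Apply Lemma 4 to $p_0,\dots,p_{m-1}$ with $\eta=1/(2B+2)$. In view of (14), we obtain

$$\sum_{j=1}^m\|p_j-p_{j-1}\|\le C\Big(D+\sum_{j=1}^m\rho_j\Big). \tag{16}$$

*Step 3.* Any $n$ nonoverlapping intervals extend to a subdivision with at most $3n$ pieces. Split these pieces into three groups and apply (12) to each. Then (16) gives

$$V_n(x)\le C\big(D+W_n+\sqrt{\mu_nW_n}\big)\qquad(n\ge1).$$

The right-hand side divided by $\sqrt n$ is nonincreasing in $n$. The same bound therefore holds for $\mu_n$, and absorbing the square root yields

$$\mu_n\le C(D+W_n). \tag{17}$$

Finally, apply (13) to $\bar q$ and the single interval $[0,T]$. By (12) and (17),

$$D\le C\big(\|x_0-\bar q\|+W_1+\sqrt{(D+W_1)W_1}\big).$$

Hence $D\le C(\|x_0-\bar q\|+W_1)$. The result follows from (17) and (4). ∎

### 2.6. Proof of Theorem 1

The errors are square-summable and $f$ is bounded below. By (6), $f(x_k)$ converges and $\sum z_k^2<\infty$. Thus $\xi_k\to0$, $\theta_k\to0$, and $\Theta(u_k)$ has a limit $\Theta_\infty$.

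Suppose that $\Theta(v)<\Theta_\infty$ for some $v$. Then $f(v,0)\le f(x_k)$ for all $k$ beyond some $k_0$. Propositions 3 and 6, applied on $[k_0,T]$ for every $T$, show that $(u_k)$ is bounded. But then

$$\Theta(u_k)-\Theta(v)\le\langle\theta_k,u_k-v\rangle\to0,$$

a contradiction. Therefore $\Theta_\infty=\inf\Theta$. By lower semicontinuity, every cluster point of $(u_k)$ lies in $\mathcal S$. This settles the case $\mathcal S=\emptyset$.

If $\mathcal S\ne\emptyset$, let $v$ be the projection of $u_1$ onto $\mathcal S$. Apply Proposition 6 on $[1,T]$ with $\bar q=(v,0)$, and let $T\to\infty$. This proves (5). In particular $V_n(u)=o(\sqrt n)$, so $(u_k)$ converges. ∎

For (IFB) with balanced $r,r'$ and $\mathcal S\neq\emptyset$, the auxiliary sequence also converges, because $r_k\to0$ and

$$by_k=au_k+\xi_{k+1}/\lambda+\theta_{k+1}-\nabla\Psi(u_{k+1})-r_k.$$

## 3. Limits of the convergence result

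### 3.1. The exponent 1/2

Hypothesis $\mathbf H_e$ holds if $V_n(\hat e)=O(\sqrt n/\log^{\alpha}n)$ with $\alpha>1$. The exponent $\alpha=1/2$ is not enough for convergence.

**Proposition 7.** *Fix $L$ and any admissible parameters of* (FB) *or* (IFB)*. There are a convex function $\Psi$ on $\mathbb R^2$, with $L$-Lipschitz gradient and a minimizer, and errors with $V_n(\hat e)=O(\sqrt{n/\log n})$, for which the iterates with $\Phi=0$ satisfy $\|u_k\|\to\infty$.*

*Proof.* Let $h(u)=\|u\|^2/2$ for $\|u\|\le1$, and $h(u)=\|u\|-1/2$ otherwise. For $u=(p,v)$, set $\Psi(u)=L(h(u)-v)$. Then

$$\nabla\Psi(u)=L\Big(\frac u{\max\{1,\|u\|\}}-(0,1)\Big),\qquad\mathcal S=\{0\}\times[1,\infty).$$

Let $\varepsilon_k=((k+2)\log(k+2))^{-1/2}$. Define $u_k=(p_k,v_k)$ by $p_k=(-1)^k\varepsilon_k$, $v_0=v_1=1$, and

$$v_{k+1}-v_k=\beta(v_k-v_{k-1})+\sigma L\big(1-v_k/\|u_k\|\big).$$

Then $v_{k+1}-v_k\ge\sigma L\varepsilon_k^2/(2\|u_k\|^2)$ for $k\ge1$. Since $\sum\varepsilon_k^2=\infty$, the nondecreasing sequence $(v_k)$ is unbounded.

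Define $e_k$ by (2). Its second component is zero, and its first component is

$$p_{k+1}-p_k-\beta(p_k-p_{k-1})+\sigma L(-1)^k\varepsilon_k/\|u_k\|.$$

The sequence $\varepsilon_k/\|u_k\|$ is nonincreasing. Telescoping and the alternating series bound give

$$\Big\|\sum_{k=s}^{t-1}e_k\Big\|\le(4+\sigma L)\varepsilon_{s-1}.$$

Hence $V_n(\hat e)\le(4+\sigma L)\sum_{k<n}\varepsilon_k=O(\sqrt{n/\log n})$. For (IFB), this sequence is realized by $r_k=0$, $r'_k=e_k/\sigma$ and $by_k=au_k+\xi_{k+1}/\lambda$. ∎

### 3.2. Infinite dimension

In $\ell^2$, no growth bound on $V_n(\hat e)$ weaker than boundedness suffices for (FB). Boundedness of $V_n(\hat e)$ is exactly summability.

**Proposition 8.** *Let $(b_n)$ be positive, nondecreasing and unbounded. There is an instance of* (FB) *in $\ell^2$, with $\Phi,\Psi$ convex, $\mathcal S\neq\emptyset$, $\lambda=L=1$ and $V_n(\hat e)=O(b_n)$, such that $\|u_k\|\to\infty$.*

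*Proof.* Hundal [9] constructed a closed convex cone $K$, a closed hyperplane $M$ through the origin, and a point $x_0$ such that $x_k=(P_KP_M)^kx_0$ converges to $0$ weakly but not strongly. The norms $\|x_k\|$ are nonincreasing, so their infimum is positive.

Take $\Phi=\delta_K$ and $\Psi=\frac12\operatorname{dist}(\cdot,M)^2$. Then $0\in\mathcal S$, and (FB) becomes $u_{k+1}=P_K(P_Mu_k+e_k)$.

Choose $k_1<k_2<\cdots$ so that the vectors $v_j=P_Mx_{k_j}$ satisfy $|\langle v_i,v_j\rangle|\le2^{-j}$ for $i<j$. Their Gram matrix has bounded absolute row sums, so $\|\sum c_jv_j\|^2\le C\sum c_j^2$. Define

$$\delta_j=\min\Big\{\frac1j,\ b_j-\sum_{i<j}\delta_i\Big\}.$$

Then $\sum\delta_j=\infty$, since otherwise $\delta_j=1/j$ for all large $j$. Set $e_{k_j}=\delta_jv_j$, with all other errors zero, and take $u_0=x_0$. By positive homogeneity,

$$u_k=\Big(1+\sum_{k_j<k}\delta_j\Big)x_k,$$

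so $\|u_k\|\to\infty$. On the other hand,

$$V_n(\hat e)\le C\sum_{j\le n}\delta_j+C\Big(n\sum_{j>n}j^{-2}\Big)^{1/2}\le C(b_n+1).\qquad∎$$

### 3.3. Other variable metrics

Energy dissipation alone does not imply Theorem 1. Let $\Theta(p,v)=p^2/2$, and consider $u_{k+1}=u_k-P_k\nabla\Theta(u_k)+e_k$ with

$$P_k=\begin{pmatrix}1&(-1)^k/2\\(-1)^k/2&1\end{pmatrix},\qquad e_k=\Big(\frac{(-1)^{k+1}}{k+1},\,0\Big).$$

The eigenvalues of $P_k$ are $1/2$ and $3/2$, so the exact iteration is a descent method. Also $V_n(\hat e)=O(\log n)$. Nevertheless, $p_k=(-1)^k/k$ and $v_{k+1}=v_k-1/(2k)$ for $k\ge1$, so the iterates are unbounded.

## 4. Applications

In this section we assume $\mathbf H_\Phi$, $\mathbf H_\Psi$, $\mathbf H_\Theta$ and $\mathcal S\ne\emptyset$.

### 4.1. The proximal point algorithm

For proximal iterations the constant is independent of both the function and the steps.

**Corollary 9.** *Let $u_{k+1}=\operatorname{prox}_{\gamma_k\Theta}(u_k+e_k)$, with $\gamma_k>0$ and $e$ balanced. Then $(u_k)$ converges, and*

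$$V_n(u)\le C_d\big(\operatorname{dist}(u_0,\mathcal S)+W_n(e)\big).$$

*If $\sum\gamma_k=\infty$, the limit belongs to $\mathcal S$.*

*Proof.* For every $q$, the subgradient inequality gives

$$2\gamma_k\big(\Theta(u_{k+1})-\Theta(q)\big)+\|u_{k+1}-q\|^2\le\|u_k-q\|^2+2\langle e_k,u_k-q\rangle+\|e_k\|^2. \tag{18}$$

Thus (F) holds with $f=\Theta$ and $A=2$. Proposition 6 gives the estimate, convergence, and $\mu_1(u)<\infty$. By (12), the partial sums of the last two terms in (18) are bounded. Taking $q\in\mathcal S$, we find

$$\sum_k\gamma_k\big(\Theta(u_{k+1})-\min\Theta\big)<\infty.$$

Lower semicontinuity gives the last assertion. ∎

### 4.2. Errors that depend on the iterates

The error of a sampled gradient depends on $u_k$, so $\mathbf H_e$ cannot be checked in advance. We overcome this by using the linearity of our estimates. For $0\le\kappa<1/2$, define

$$[x]_\kappa=\sup_nn^{-\kappa}V_n(x),\qquad|e|_\kappa=[\hat e]_\kappa.$$

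Let $B_k$ be matrices and $\omega_k$ vectors, indexed from $k_0$. Since $\sup_k\|B_k\|\le\|B_{k_0}\|+[B]_\kappa$, the first inequality in (11) gives

$$|(B_k\omega_k)|_\kappa\le C_\kappa\big(\|B_{k_0}\|+[B]_\kappa\big)|\omega|_\kappa. \tag{19}$$

**Theorem 10.** *Let $B:\mathbb R^d\to\mathbb R^{d\times m}$ be Lipschitz, and let $|\omega|_\kappa<\infty$ for some $\kappa\in[0,1/2)$. Then $(u_k)$ converges to a point of $\mathcal S$ in each of the following cases:*

i) *It satisfies (2), with $\mathbf H_\lambda$ and $e_k=B(u_k)\omega_k$.*

ii) *It satisfies $u_{k+1}=\operatorname{prox}_{\gamma_k\Phi}\big(u_k-\gamma_k\nabla\Psi(u_k)+B(u_k)\omega_k\big)$, where $\gamma_k\downarrow0$ and $\sum\gamma_k=\infty$.*

*Proof.* The sequence $\hat\omega$ is Cauchy. On its tail starting at $k_0$, we therefore have $V_n\le\min\{n\varepsilon_{k_0},Cn^\kappa\}$ with $\varepsilon_{k_0}\to0$. After increasing $\kappa$ slightly, we may assume that $\alpha_{k_0}=|(\omega_k)_{k\ge k_0}|_\kappa$ tends to $0$.

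In case ii), we have $u_{k+1}=\operatorname{prox}_{\gamma_k\Theta}(u_k+e_k)$ with

$$e_k=B(u_k)\omega_k+\gamma_k\big(\nabla\Psi(u_{k+1})-\nabla\Psi(u_k)\big).$$

In case i), the same formula for $e_k$ holds if we set $\gamma_k=0$.

Restrict all sequences to $[k_0,T]$. Proposition 6 gives

$$[u]_\kappa\le M_{k_0}+C|e|_\kappa,$$

where $M_{k_0}$ is independent of $T$, and $C$ is independent of both $k_0$ and $T$. Apply (19) to each term of $e_k$, noting that $[\gamma]_\kappa\le\gamma_{k_0}$. We get

$$|e|_\kappa\le C\alpha_{k_0}\|B(u_{k_0})\|+C(\alpha_{k_0}+\gamma_{k_0})[u]_\kappa.$$

For a sufficiently large fixed $k_0$, these two inequalities bound $|e|_\kappa$ independently of $T$. Hence $e$ is balanced, and Theorem 1 or Corollary 9 applies. ∎

### 4.3. Dependent noise and sampling orders

A second moment bound is enough to verify the hypothesis. The proof is the usual dyadic argument of Rademacher and Menshov.

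**Lemma 11.** *Let $1/2\le h<s\le1$. Suppose that random vectors $\zeta_k$ satisfy*

$$\mathbb E\Big\|\sum_{k\in I}\zeta_k\Big\|^2\le C|I|^{2h}$$

*for every finite interval $I$ of positive integers. Then $|(k^{-s}\zeta_k)|_\kappa<\infty$ almost surely, for every $\kappa\in(1-s,1/2)$.*

*Proof.* Let $\zeta^{(j)}$ be the restriction of $\zeta$ to $[2^j,2^{j+1})$. For $0\le l\le j$, let $S_{j,l}^2$ be the sum of $\|\sum_{k\in I}\zeta_k\|^2$ over the dyadic subintervals $I$ of length $2^l$. Then $\mathbb ES_{j,l}\le C2^{(j-l)/2+lh}$.

Every subinterval is a disjoint union of dyadic intervals, at most two of each length. By the Cauchy–Schwarz inequality,

$$V_n(\hat\zeta^{(j)})\le\sum_{l=0}^j\min\{2n,2^{j-l}\}^{1/2}S_{j,l}\le(2n)^\kappa\sum_{l=0}^j2^{(j-l)(1/2-\kappa)}S_{j,l}.$$

Hence $\mathbb E|\zeta^{(j)}|_\kappa\le C(j+1)2^{j\max\{1-\kappa,h\}}$. By (19) and the triangle inequality,

$$\mathbb E|(k^{-s}\zeta_k)|_\kappa\le C\sum_{j\ge0}(j+1)\,2^{-js+j\max\{1-\kappa,h\}}<\infty.\qquad∎$$

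In particular, (FB) and (IFB) converge almost surely under errors $k^{-s}\zeta_k$ with $1/2<s\le1$, if the $\zeta_k$ are centered, uncorrelated and bounded in $L^2$. They need not be martingale differences.

Now let $\Psi=\frac1m\sum_{i=1}^m\Psi_i$, where each $\Psi_i$ has a Lipschitz gradient and may be nonconvex. Given indices $i_k\in\{1,\dots,m\}$, consider

$$u_{k+1}=\operatorname{prox}_{\gamma_k\Phi}\big(u_k-\gamma_k\nabla\Psi_{i_k}(u_k)\big),\qquad\gamma_k=k^{-s}. \tag{20}$$

For convex components in cyclic or independent random order, convergence of methods of this type is classical [3].

**Corollary 12.** *Let $1/2\le h<s\le1$.Suppose that, for every $i$ and every finite interval $I$,*

$$\mathbb E\big(\#\{k\in I:i_k=i\}-|I|/m\big)^2\le C|I|^{2h}. \tag{21}$$

*Then almost every realization of $(i_k)$ has the following property: iteration (20) converges to a minimizer for every finite-dimensional problem satisfying the assumptions of this section, and for every starting point.*

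*Proof.* Let $\zeta_k\in\mathbb R^m$ have coordinates $\mathbf 1_{\{i_k=i\}}-1/m$, and let $B(u)$ have columns $-\nabla\Psi_i(u)$. Then (20) is case ii) of Theorem 10, with $\omega_k=k^{-s}\zeta_k$. The exceptional event in Lemma 11 depends only on the indices. ∎

Cyclic, reshuffled and pairwise independent uniform orders satisfy (21) with $h=1/2$. Larger values of $h$ allow long-range dependence, and deterministic orders with large imbalances.

The restriction $s>h$ cannot be relaxed. On $\mathbb R$, take $\Phi=0$, $\Psi_1(u)=-u$ and $\Psi_2(u)=u$. Use the order $1,2,1,2,\dots$, but set $i_k=1$ at the times $k=2\lceil l^{1/h}\rceil$, $l\ge1$. Then (21) holds, while $u_k\to+\infty$ for $0<s\le h$, because $\sum_l l^{-s/h}=\infty$.

## 5. Conclusion

For convex problems in finite dimension, the classical and inertial forward-backward algorithms tolerate additive errors whose accumulated variation over $n$ windows is $O(n^\kappa)$ with $\kappa<1/2$. The exponent is optimal. Three questions remain open here:

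1. Theorem 1 and Proposition 7 leave a logarithmic gap, namely $V_n(\hat e)=O(\sqrt n/\log^\alpha n)$ with $1/2<\alpha\le1$.
2. The constant obtained from Lemma 4 grows very rapidly with the dimension. We do not know the best constant in (5).
3. Proposition 8 uses errors in infinitely many directions. We do not know whether weak convergence holds in Hilbert space, for convex $\Psi$, when balanced errors are confined to a finite-dimensional subspace.
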